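\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\JD}{\mathcal{J}_\Delta}
\newcommand{\JN}{\mathcal{J}_\nabla}
\newcommand{\hy}{\hat{y}}

\begin{document}

\title{The delta-nabla Euler-Lagrange equations:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malinowska and Torres stated two Euler-Lagrange equations for the product
of a delta and a nabla integral on a time scale. As printed, these can fail
at points that are dense on one side and scattered on the other. We correct
one argument in each equation, which changes nothing at the other points,
and prove the result on every time scale under the original hypotheses.
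Both equations come from one difference quotient, without integration by
parts, Dubois-Reymond lemmas, or conversions between the delta and nabla
calculi. The printed equations follow in every case in which they are true.
\end{abstract}

\section{Introduction}

Variational problems on a time scale were first posed, by Bohner
\cite{B}, for functionals
\begin{equation*}
\JD(y)=\int_a^b L_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t\, .
\end{equation*}
The backward theory (see \cite{MaT}) deals instead with
\begin{equation*}
\JN(y)=\int_a^b L_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t\, .
\end{equation*}
Malinowska and Torres brought the two together by studying the product
$\JD\JN$. Their main result \cite[Theorem~7]{MT} is a pair of
Euler-Lagrange equations, recalled below as \eqref{eq:old1} and
\eqref{eq:old2}.

The argument of \cite{MT} uses four tools, each in a delta and a nabla
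version: integration by parts, conversion of one kind of integral into the
other \cite{GGS}, conversion of one kind of derivative into the other
\cite{AG}, and a Dubois-Reymond lemma \cite{B,MaT}. The later proofs known
to us, for weighted sums \cite{GMT} and for composition functionals
\cite{DT}, take the same steps. Caputo's duality \cite{C} deduces nabla
results from delta ones, but it sends a mixed functional to another mixed
functional.

Two points in that argument need attention. The conversion of integrals is
stated for continuous integrands, while $y^\sigma$ and $y^\rho$ may jump.
Moreover, the Dubois-Reymond lemmas ask for all variations of class
$C^1_{\mathrm{rd}}$ or $C^1_{\mathrm{ld}}$, while the problem supplies only
those whose delta and nabla derivatives are both continuous. In fact the
printed statement cannot be proved verbatim: it is false on
$[0,1]\cup[2,3]$, with polynomial Lagrangians (Example~\ref{ex}).

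The remedy is to write $\hy(t)$ where the printed equations have
$\hy(\sigma(\rho(t)))$ or $\hy(\rho(\sigma(t)))$. We prove the equations so
corrected, with no added hypothesis and with none of the four tools
(Theorem~\ref{thm}). The proof evaluates the first variation on averages of
the corner functions $\tau\mapsto\min\{\tau-t,0\}$ and then takes a
difference quotient in $t$. Corollary~\ref{cor:exact} says exactly when the
printed form holds.

\section{Our goal}

Fix points $a<b$ of a time scale $\mathbb{T}$, with at least one point of
$\mathbb{T}$ between them. Intervals are understood in $\mathbb{T}$, and we
regard $[a,b]$ as a time scale in its own right, so that $\rho(a)=a$ and
$\sigma(b)=b$. Of the smoothness of
$L_\Delta,L_\nabla:[a,b]\times\mathbb{R}^2\to\mathbb{R}$ we need only that
they and their partial derivatives $\partial_2$, $\partial_3$ in the last
two variables are continuous. Following \cite{MT}, put
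\begin{equation*}
[y](t)=\left(t,y^\sigma(t),y^\Delta(t)\right),\qquad
\{y\}(t)=\left(t,y^\rho(t),y^\nabla(t)\right),
\end{equation*}
and write $y\in C^1_\diamond$ when $y:[a,b]\to\mathbb{R}$ has a continuous
delta derivative on $[a,b]^\kappa$ and a continuous nabla derivative on
$[a,b]_\kappa$. To a given $\hy\in C^1_\diamond$ we attach four bounded
functions:
\begin{align*}
P&=\JN(\hy)\,\partial_2L_\Delta[\hy]\, , &
Q&=\JN(\hy)\,\partial_3L_\Delta[\hy]\, ,\\
R&=\JD(\hy)\,\partial_2L_\nabla\{\hy\}\, , &
S&=\JD(\hy)\,\partial_3L_\nabla\{\hy\}\, .
\end{align*}
The first two are rd-continuous and the last two are ld-continuous. In this
notation, \cite[Theorem~7]{MT} asserts that a weak local extremizer $\hy$
of $\JD\JN$ with fixed endpoints satisfies
\begin{align}
Q(\rho(t))+S(t)-\int_a^{\rho(t)}P\,\Delta\tau-\int_a^tR\,\nabla\tau
&=\text{const}, && t\in[a,b]_\kappa\, ,\label{eq:old1}\\
Q(t)+S(\sigma(t))-\int_a^tP\,\Delta\tau-\int_a^{\sigma(t)}R\,\nabla\tau
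&=\text{const}, && t\in[a,b]^\kappa\, .\label{eq:old2}
\end{align}

\medskip

We ask: \emph{Which form of these equations is valid on every time scale,
and can it be read directly from the first variation?}

\section{Preliminaries}

For the basic definitions we refer to \cite{BP}. The word \emph{isolated}
is used in the topological sense, relative to $[a,b]$. Each of the pairs
$(t,\sigma(t))$, $t\in[a,b]^\kappa$, and $(\rho(t),t)$,
$t\in[a,b]_\kappa$, is of one of two kinds:
\begin{itemize}
\item[(i)] two consecutive points $u<v$, that is, $\sigma(u)=v$ and
$\rho(v)=u$;
\item[(ii)] a pair $(t,t)$ with $t$ not isolated.
\end{itemize}
All such pairs lie in $[a,b]^\kappa\times[a,b]_\kappa$. The corresponding
delta or nabla derivative of a continuous function is its slope between $u$
and $v$ in case (i), and the limit of its slopes at $t$ in case (ii).

Besides elementary integration theory, including Fubini's theorem, we use
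two textbook facts.
\begin{itemize}
\item[(A)] For rd-continuous $f$, the integral $\int_u^vf\,\Delta\tau$ is
the Lebesgue integral over $[u,v)$ for a finite Borel measure on $[a,b)$
that gives every $[u,v)$ the mass $v-u$. The same holds for nabla integrals
of ld-continuous functions, with $(u,v]$ and $(a,b]$ \cite{BG}.
\item[(B)] A nonempty Polish space without isolated points contains a
homeomorphic copy of $\{0,1\}^{\mathbb{N}}$ \cite[Theorem~6.2]{K}. Hence it
carries a Borel probability measure without atoms, the image of the
coin-tossing measure.
\end{itemize}

A corner function need not belong to $C^1_\diamond$, but a suitable average
of corner functions does.

\begin{lemma}{\rm (Averaged corners).}
\label{lem}
Every nonempty relatively open set $U\subseteq[a,b]$ carries a Borel
probability measure $m$ such that
$\eta(\tau)=\int\min\{\tau-t,0\}\,dm(t)$ belongs to $C^1_\diamond$, with
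\begin{equation}
\label{eq:der}
\eta^\Delta(\tau)=m\big((\tau,b]\big)\, ,\qquad
\eta^\nabla(\tau)=m\big([\tau,b]\big)\, .
\end{equation}
\end{lemma}

\begin{proof}
If $U$ contains an isolated point, let $m$ be the unit mass there.
Otherwise take $m$ on $U$ without atoms, by (B). Either way only isolated
points can be atoms. So the right-hand sides in \eqref{eq:der} are
continuous on $[a,b]$, and they agree at every non-isolated point.

For $u<v$, the slope of $\tau\mapsto\min\{\tau-t,0\}$ between $u$ and $v$
is $0$ if $t\le u$, is $1$ if $t\ge v$, and lies between these values
otherwise. Therefore
\begin{equation*}
m\big([v,b]\big)\le\frac{\eta(v)-\eta(u)}{v-u}\le m\big((u,b]\big)\, .
\end{equation*}
In particular $\eta$ is continuous. The two bounds are equal when $u,v$ are
consecutive, and they have a common limit when $u,v$ tend to a non-isolated
point. This gives \eqref{eq:der}.
\end{proof}

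\section{Main Result}

Given real numbers $\alpha$ and $\beta$, the problem of \cite{MT} is
\begin{equation}
\label{eq:P}
\mathcal{J}(y)=\JD(y)\JN(y)\longrightarrow\mathrm{extr},\qquad
y\in C^1_\diamond,\quad y(a)=\alpha,\quad y(b)=\beta\, .
\end{equation}

\begin{definition}
Let $\|y\|$ be the sum of the suprema of $|y^\sigma|$, $|y^\rho|$,
$|y^\Delta|$ and $|y^\nabla|$ on $[a,b]^\kappa\cap[a,b]_\kappa$. A function
$\hy$ admissible in \eqref{eq:P} is a weak local extremizer if, for some
$\delta>0$, it minimizes or maximizes $\mathcal{J}$ among the admissible
$y$ with $\|y-\hy\|<\delta$.
\end{definition}

Both equations are expressed by one function. For $u\in[a,b]^\kappa$ and
$v\in[a,b]_\kappa$ let
\begin{multline*}
E(u,v)=\JN(\hy)\,\partial_3L_\Delta\left(u,\hy(v),\hy^\Delta(u)\right)
+\JD(\hy)\,\partial_3L_\nabla\left(v,\hy(u),\hy^\nabla(v)\right)\\
-\int_a^uP\,\Delta\tau-\int_a^vR\,\nabla\tau\, .
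\end{multline*}

\begin{theorem}{\rm (The corrected delta-nabla Euler-Lagrange equations).}
\label{thm}
For every weak local extremizer $\hy$ of \eqref{eq:P} there is a constant
$c$ such that
\begin{equation}
\label{eq:EL}
E(\rho(t),t)=c\quad\forall t\in[a,b]_\kappa\, ,\qquad
E(t,\sigma(t))=c\quad\forall t\in[a,b]^\kappa\, .
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:same}
The expression $E(\rho(t),t)$ is the left-hand side of \eqref{eq:old1} with
$\hy(\sigma(\rho(t)))$ replaced by $\hy(t)$. Likewise $E(t,\sigma(t))$ is
the left-hand side of \eqref{eq:old2} with $\hy(\rho(\sigma(t)))$ replaced
by $\hy(t)$. So the equations \eqref{eq:EL} are identical with the printed
ones outside, respectively, the at most countable sets
\begin{equation*}
D_1=\{t\in(a,b):\rho(t)=t<\sigma(t)\},\quad
D_2=\{t\in(a,b):\rho(t)<t=\sigma(t)\}.
\end{equation*}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
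For $\eta\in C^1_\diamond$, the derivative of
$\mathcal{J}(\hy+\varepsilon\eta)$ at $\varepsilon=0$ is
\begin{equation*}
\Lambda(\eta)=\int_a^b\left(P\eta^\sigma+Q\eta^\Delta\right)\Delta\tau
+\int_a^b\left(R\eta^\rho+S\eta^\nabla\right)\nabla\tau\, .
\end{equation*}
This linear form vanishes when $\eta(a)=\eta(b)=0$. Hence there is a
constant $c$ such that $\Lambda(\eta)=-c\,\eta(a)$ whenever $\eta(b)=0$.

Take $m$ and $\eta$ from Lemma~\ref{lem}. Then $\eta(b)=0$,
$\eta(a)=-\int(t-a)\,dm(t)$, and
\begin{equation*}
\eta^\sigma(\tau)=\int_{(\tau,b]}(\sigma(\tau)-t)\,dm(t)\, ,\qquad
\eta^\rho(\tau)=\int_{[\tau,b]}(\rho(\tau)-t)\,dm(t)\, .
\end{equation*}
Insert these and \eqref{eq:der} into $\Lambda(\eta)=-c\,\eta(a)$. By (A)
and Fubini's theorem we get $\int\big(G(t)-c(t-a)\big)\,dm(t)=0$, where
\begin{equation*}
G(t)=\int_a^t\big(Q+(\sigma(\tau)-t)P\big)\Delta\tau
+\int_a^t\big(S+(\rho(\tau)-t)R\big)\nabla\tau
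\end{equation*}
and $P,Q,R,S$ are evaluated at $\tau$. As these four functions are bounded,
$G$ is continuous. The set where $G(t)>c(t-a)$ is thus open, and it must be
empty, since otherwise we could take it as $U$ in Lemma~\ref{lem}. The same
goes for the opposite inequality. So $G(t)=c(t-a)$ on $[a,b]$.

For $u<v$, the difference quotient $(G(v)-G(u))/(v-u)$ now reads
\begin{equation}
\label{eq:key}
\begin{split}
c={}&\frac{1}{v-u}\int_u^v\big(Q+(\sigma(\tau)-v)P\big)\Delta\tau
-\int_a^uP\,\Delta\tau\\
&+\frac{1}{v-u}\int_u^v\big(S+(\rho(\tau)-u)R\big)\nabla\tau
-\int_a^vR\,\nabla\tau\, .
\end{split}
\end{equation}
If $u,v$ are consecutive, the two averages are $Q(u)$ and $S(v)$, and
\eqref{eq:key} says that $c=E(u,v)$. If $t$ is not isolated, let $u<v$ both
tend to $t$. In the first average $\tau$ and $\sigma(\tau)$ lie in $[u,v]$,
and in the second so do $\tau$ and $\rho(\tau)$. By continuity, the
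integrands of the averages tend uniformly to the first two terms of
$E(t,t)$, and so $c=E(t,t)$. Thus $E=c$ on all pairs of kinds (i) and (ii),
which proves \eqref{eq:EL}.
\end{proof}

\begin{remark}
The devices used are classical on the real line. Testing with piecewise
linear variations, and the sign argument applied to $G$, belong to the
traditional proofs of the fundamental lemma (cf.~\cite{dBR}). The formula
for $\eta$ is the usual representation of a concave function as a mixture
of corners. What fits them to $C^1_\diamond$ is that atoms are allowed only
at isolated points.

Fact (B) enters because this class can be very small. On the middle-thirds
Cantor set, the two derivatives of any $\eta\in C^1_\diamond$ agree at
two-sided limit points, hence everywhere by continuity. So $\eta^\Delta$ is
continuous and takes equal values at the two ends of each gap, as Cantor's
function does.
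\end{remark}

We now recover the statement of \cite{MT} whenever it is true.

\begin{corollary}
\label{cor:exact}
Let $\hy$ be a weak local extremizer of \eqref{eq:P}. Then \eqref{eq:old1}
holds if and only if $Q$ is continuous on $[a,b]^\kappa$, and
\eqref{eq:old2} holds if and only if $S$ is continuous on $[a,b]_\kappa$.
In particular, both hold if $D_1=D_2=\emptyset$, as is the case for
$\mathbb{T}=\mathbb{R}$, $h\mathbb{Z}$ and $q^{\mathbb{N}_0}$.
\end{corollary}

\begin{proof}
Outside $D_1$ the map $\sigma$, and with it $Q$, is continuous, and the
left-hand side of \eqref{eq:old1} equals $c$ by Remark~\ref{rem:same}. This
applies to $t=b$, so the constant in \eqref{eq:old1} can only be $c$. If
$t\in D_1$, then $\sigma(\tau)\to t$ as $\tau\to t^-$, whence
$Q(t^-)=\JN(\hy)\,\partial_3L_\Delta(t,\hy(t),\hy^\Delta(t))$. The
left-hand side of \eqref{eq:old1} at $t$ is therefore $c+Q(t)-Q(t^-)$,
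which equals $c$ exactly when $Q$ is continuous at $t$. In the same way,
the left-hand side of \eqref{eq:old2} is $c$ outside $D_2$, in particular
at $a$, and is $c+S(t)-S(t^+)$ for $t\in D_2$.
\end{proof}

The purely delta and purely nabla equations
\cite[Corollaries~8 and~9]{MT} need no correction on any time scale.

\begin{corollary}
Let $\hy$ be a weak local extremizer of \eqref{eq:P}. If $L_\nabla$ depends
only on $t$ and $\JN(\hy)\ne0$, then
\begin{equation*}
\partial_3L_\Delta[\hy](t)-\int_a^t\partial_2L_\Delta[\hy](\tau)\Delta\tau
=\text{const}\quad\forall t\in[a,b]^\kappa\, .
\end{equation*}
If $L_\Delta$ depends only on $t$ and $\JD(\hy)\ne0$, then
\begin{equation*}
\partial_3L_\nabla\{\hy\}(t)
-\int_a^t\partial_2L_\nabla\{\hy\}(\tau)\nabla\tau
=\text{const}\quad\forall t\in[a,b]_\kappa\, .
\end{equation*}
\end{corollary}

\begin{proof}
Divide $E(t,\sigma(t))=c$ by $\JN(\hy)$ in the first case, and
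$E(\rho(t),t)=c$ by $\JD(\hy)$ in the second.
\end{proof}

For mixed problems the correction cannot be dropped.

\begin{example}
\label{ex}
Let $\mathbb{T}$ be the union of the real intervals $[0,1]$ and $[2,3]$,
and take
\begin{equation*}
\mathcal{J}(y)=\left(\int_0^3y^\sigma y^\Delta\,\Delta t\right)
\left(\int_0^3\left(y^\rho y^\nabla+\tfrac13\right)\nabla t\right),\qquad
y(0)=0,\quad y(3)=3\, .
\end{equation*}
Put $d=y(2)-y(1)$. The integrals of $yy'$ over the two real intervals add
up to $\frac12\left(9+y(1)^2-y(2)^2\right)$. The gap contributes $y(2)d$ to
the integral of $y^\sigma y^\Delta$ and $y(1)d$ to that of
$y^\rho y^\nabla$. Hence
\begin{equation*}
\JD(y)=\frac{9+d^2}{2}\, ,\qquad \JN(y)=\frac{11-d^2}{2}\, ,\qquad
\mathcal{J}(y)=25-\frac{(d^2-1)^2}{4}\, ,
\end{equation*}
and $\hy(t)=t$ is a global maximizer. For it $P=R=5$, $Q=5\sigma$ and
$S=5\rho$. The left-hand side of \eqref{eq:old1} is
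$5(\sigma(\rho(t))-t)$, which is $5$ at $t=1$ and $0$ elsewhere. That of
\eqref{eq:old2} is $5(\rho(\sigma(t))-t)$, which is $-5$ at $t=2$ and $0$
elsewhere. Both printed equations fail, whereas
$E(u,v)=5v+5u-5u-5v=0$, in agreement with Theorem~\ref{thm}.
\end{example}

\begin{remark}
The discontinuities of the jump operators are well known; see \cite{Bou}
for their role in another variational problem. Dryl and Torres
\cite[Example~3.3]{DT} observed that the two printed equations differ on a
union of disjoint intervals. They assume the integrands and their partial
derivatives to be continuous along admissible functions. This excludes
Example~\ref{ex}, and under it Corollary~\ref{cor:exact} gives
\eqref{eq:old1} and \eqref{eq:old2} as printed.
\end{remark}

\section{Conclusion}

On any time scale, the two corrected Euler-Lagrange equations are instances
of the single identity \eqref{eq:key}, and they share one constant. They
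coincide with the equations of \cite{MT} except at points that are dense on
one side and scattered on the other, where the printed left-hand sides are
off by the jump of $Q$ or of $S$. The product form of $\mathcal{J}$ entered
only through the two weights $\JN(\hy)$ and $\JD(\hy)$. The same proof
therefore applies to $H(\JD,\JN)$ for differentiable $H$, with the partial
derivatives of $H$ as weights.

\end{document}
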